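\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hd}{\mathbb{H}_d}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bb}{\bar\beta}
\newcommand{\np}[1]{\|#1\|_{H^{\nu}}}
\newcommand{\nm}[1]{\|#1\|_{H^{-\nu}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Asymptotic equivalence for multivariate regression\\ with errors in variables}
\author{Claude}
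\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multivariate errors-in-variables regression as a statistical experiment in the sense of Le Cam. The regression noise is Gaussian, and both noise laws are known. The regression function and the design density are unknown and belong to an anisotropic H\"older class of effective smoothness $\bb$ on the unit cube, the density being bounded below. For a class of ordinary smooth covariate errors of order $\nu$, which contains the Laplace and symmetrized Gamma laws, we find two thresholds. The experiment is globally asymptotically equivalent to an explicit nonlinear inverse problem in Gaussian white noise if and only if $\bb>1/2-\nu$. When $\nu>1/2$, it is equivalent to a \emph{linear} Gaussian inverse problem, uniformly over neighbourhoods whose radius is the rate of estimation, if and only if $\bb>\nu+1/4$. With normal covariate errors, the first equivalence needs no smoothness. The main tool is a transport between Poisson and Gaussian exponential families. It also extends Nussbaum's theorem to densities on a cube of any dimension that are bounded below and have mixed H\"older smoothness above $1/2$.
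\end{abstract}

\noindent\textbf{Primary subjects}. 62B15, 62G08

\section{Introduction}

Let $(W_1,Y_1),\dots,(W_n,Y_n)$ be independent copies of the pair defined by
$$Y=m(X)+\varepsilon,\qquad W=X+\delta .$$
The variables $X$, $\varepsilon$ and $\delta$ are independent. The covariate $X$ is hidden and has a density $f$ on $[0,1]^d$. The noise $\varepsilon$ has the $\mathcal N(0,s^2)$ density $\phi$, and $\delta$ has a density $g=g_1\otimes\dots\otimes g_d$. Both $s>0$ and $g$ are known, and the parameter is $\theta=(m,f)$.

This model is the standard description of regression on imprecisely measured covariates, and its theory has been built one question at a time. \cite{FT} obtained rates of convergence, \cite{FM} asymptotic normality in several dimensions, \cite{CT} adaptive estimators, \cite{HP} estimators for additive models and \cite{KS} confidence bands. Our starting point is \cite{CHPR}. For errors whose Fourier transforms decay like $|t|^{-\nu}$, and H\"older exponents $\beta_1,\dots,\beta_d\le1$, they give a data-driven wavelet estimator with pointwise rate
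\begin{equation}\label{rate}
\Big(\frac{\log n}{n}\Big)^{\bb/(2\bb+2\nu+1)},\qquad \frac1{\bb}=\sum_{l=1}^d\frac1{\beta_l}.
\end{equation}
This is the rate of a linear inverse problem of degree $\nu$, and they assess its optimality by comparison with density deconvolution. We ask how far such comparisons can be taken. Is the model, for all decision problems at once, an inverse problem in Gaussian white noise? If so, is that inverse problem linear?

Without covariate errors, questions of this kind are answered by the theory of asymptotic equivalence \citep{LC85,LC86}. \cite{BL} treated regression and \cite{Nu} density estimation, in dimension one and for smoothness above $1/2$. \cite{BZ} showed that this threshold is sharp. Later work covers non-Gaussian regression \citep{GN}, explicit kernels and rates for densities \citep{BCLZ,RSH}, and multivariate regression with smoothness above $d/2$ \citep{Re}. \cite{Me} reduced functional linear regression to a white noise inverse problem. We know of no equivalence theorem for regression with errors in variables, even for $d=1$.

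In this article we answer both questions for the class of errors described in Section~\ref{sec:assump}. Measurement error turns out to act on them in opposite directions. It helps the Gaussian approximation, which holds exactly when $\bb>1/2-\nu$. For Laplace errors this means every dimension and every positive smoothness. It hinders linearity: for $\nu>1/2$, the model is locally a linear Gaussian inverse problem, uniformly in the centre, exactly when $\bb>\nu+1/4$. At or below this second threshold no choice of linear operator works, even if the design is known and uniform.

The main obstacle is the dimension. With Laplace errors, the density of $(W,Y)$ has in general no more than $\beta_l+2$ derivatives in the direction $w_l$, which is far below $d/2$ when $d$ is large. What it does have is dominating mixed smoothness. To use this, one must couple the data with a Gaussian process on rectangles of all shapes at once, whereas the usual quantile couplings follow one nested sequence of partitions. We replace them by a continuous transport from a Poisson to a Gaussian exponential family (Proposition~\ref{P:local}).

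Several ingredients are borrowed. Bounding a transport cost by the velocity along an interpolation goes back to \cite{OV}, and our second moment computation is close to those of \cite{Zh} and \cite{Bo} for the central limit theorem. What we add is a velocity field that is triangular across resolution levels, and its control under all the exponential tilts of the experiment. The passage from local to global equivalence follows \cite{Nu}, and the Poissonization is Le Cam's argument of additional observations (see \citealp{LZ}). Our first counterexample adapts the idea of \cite{BZ}. The value $\nu+1/4$ is familiar from the estimation of quadratic functionals \citep{BR,Bu}, and it arises here for a related reason.

Section~\ref{sec:exp} defines the experiments, Section~\ref{sec:res} states the results and Section~\ref{sec:ex} specializes them to the usual error laws. All proofs are in Section~\ref{sec:proofs}.

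\paragraph{Notation}
We write $\cF$ for the Fourier transform and $d\B$ for standard Gaussian white noise. Functions on $[0,1]^d$ are extended by zero, and convolution with $g$ acts on the covariate only. We set $G_l=g_l*\mathbf 1_{[0,1]}$ and $G=G_1\otimes\dots\otimes G_d$. For $j\in\N^d$, $|j|=j_1+\dots+j_d$. The positive constants $c,C$ may change from line to line and never depend on $n$ or $\theta$. Similarly, $\Omega(y)$ stands for $e^{C(1+|y|)}$ with such a constant. We write $x_n\lessapprox y_n$ when $x_n\le n^{o(1)}y_n$, uniformly in the other variables.

\section{The statistical experiments}\label{sec:exp}

\subsection{Parameter set and error densities}\label{sec:assump}

The $C^\beta$ norm on $[0,1]$ is the maximum of the sup norms of the derivatives of order $0,\dots,\lceil\beta\rceil-1$ and of the H\"older constant, of exponent $\beta+1-\lceil\beta\rceil$, of the last one.

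\begin{definition}
Let $\vec\beta\in(0,\infty)^d$. A function on $[0,1]^d$ belongs to $\Hd(\vec\beta,L)$ if, for each $l$, it has $C^{\beta_l}$ norm at most $L$ as a function of $x_l$, whatever the other coordinates.
\end{definition}

We fix $\vec\beta$ and $L\ge2$, define $\bb$ as in \eqref{rate}, and set
$$\Theta=\Big\{(m,f):\ m,f\in\Hd(\vec\beta,L),\ f\ge1/L,\ \textstyle\int f=1\Big\}.$$

\begin{definition}
The errors are \emph{regular of order} $\nu>0$ if each $g_l$ satisfies the following conditions, where $\nu_0=\min(\nu,3/4)$ and $r$ is an integer larger than $\nu$.
\begin{itemize}
\item[(G1)] $c(1+|t|)^{-\nu}\le|\cF g_l(t)|\le C(1+|t|)^{-\nu}$ for all $t\in\R$.
\item[(G2)] $g_l$ is positive and of class $C^r$ on $\R\setminus\{0\}$, and $g_l(t)+|tg_l'(t)|\le C|t|^{\nu_0-1}$ for $0<|t|\le1$.
\item[(G3)] $\int e^{c|t|}g_l(t)dt<\infty$, and $|g_l^{(i)}(t)|\le Cg_l(t)$ for $|t|\ge1$ and $i\le r$.
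\end{itemize}
\end{definition}

Condition (G1) is the usual ordinary smoothness. The other two place the only singularity at the origin and control the tails.

\subsection{The Gaussian and the linear experiments}

The pair $(W,Y)$ has density
$$q_\theta(w,y)=\int g(w-x)\,\phi(y-m(x))f(x)\,dx .$$
We denote by $\cE_n$ the experiment given by the $n$ observations, and by $\cG_n$ the observation of
\begin{equation}\label{Gn}
dZ(w,y)=2\sqrt{q_\theta(w,y)}\,dw\,dy+n^{-1/2}d\B(w,y),\qquad (w,y)\in\R^{d+1}.
\end{equation}

Fix a centre $\theta_0=(m_0,f_0)\in\Theta$ and write $q_0=q_{\theta_0}$. A \emph{linear Gaussian experiment} is the observation of $T(\theta-\theta_0)$ in white noise, where $T$ is any linear map into a separable Hilbert space. The map may depend on $n$ and $\theta_0$. The natural candidate is the experiment $\cL_n(\theta_0)$ in which one observes
\begin{equation}\label{Ln}
dZ=\sqrt{q_0}\,\ell_\theta\,dw\,dy+n^{-1/2}d\B,\qquad
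\ell_\theta=\frac{g*\big[(f-f_0)\phi(y-m_0)-f_0(m-m_0)\phi'(y-m_0)\big]}{q_0}.
\end{equation}

The deficiency of $(P_\theta)$ with respect to $(Q_\theta)$ is $\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{TV}$, the infimum being over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies, and we indicate the parameter set by a subscript. If $\Delta\to0$, then every procedure in one experiment has a counterpart in the other with the same risk up to $o(1)$, uniformly over the parameter and over all losses with values in $[0,1]$.

\section{Asymptotic equivalence}\label{sec:res}

\subsection{The threshold for Gaussian approximation}

\begin{Th}\label{T:gauss}
Let $d\ge1$ and let the errors be regular of order $\nu$. Then
$$\Delta_\Theta(\cE_n,\cG_n)\to0\quad\text{if and only if}\quad\bb>\tfrac12-\nu .$$
\end{Th}

The equivalence is global, and no knowledge of the design is used. The counterexample for $\bb\le1/2-\nu$ has $m=0$, so the same threshold holds for multivariate density deconvolution. The method also covers normal errors and direct observations. For the latter we need the mixed H\"older norm on $[0,1]^k$,
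$$\|h\|_{(\gamma)}=\max_{S\subset\{1,\dots,k\}}\ \sup_{z,t}\ \frac{\big|\big(\prod_{l\in S}\nabla^l_{t_l}\big)h(z)\big|}{\prod_{l\in S}t_l^\gamma},\qquad0<\gamma<1,$$
where $\nabla^l_t$ is the increment of step $t>0$ in the $l$th variable. The empty set contributes $\|h\|_\infty$.

\begin{Th}\label{T:other}
In each of the following cases, a sample of size $n$ from $q_\theta$ is asymptotically equivalent to the observation of $dZ=2\sqrt{q_\theta}\,dz+n^{-1/2}d\B$.
\begin{itemize}
\item[(a)] The $g_l$ are centred normal densities and $q_\theta$ is the density of $(W,Y)$. The parameter consists of an arbitrary measurable $m$ with $|m|\le L$ and an arbitrary law of $X$ on $[0,1]^d$.
\item[(b)] $q_\theta$ ranges over the densities on $[0,1]^k$ with $q_\theta\ge1/L$ and $\|q_\theta\|_{(\gamma)}\le L$, where $k\ge1$ and $1/2<\gamma<1$.
\end{itemize}
\end{Th}

By Lemma~\ref{L:spaces}, part (b) applies to anisotropic H\"older densities that are bounded below as soon as $\bb>1/2$. For $k=1$ it is the theorem of \cite{Nu}.

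\subsection{The threshold for linearity}

Let $N_n=n^{1/(2\bb+2\nu+1)}$, and let $r_n$ be any sequence of the form $N_n^{-\bb}n^{o(1)}$, for instance \eqref{rate}. Set
$$\Theta_n(\theta_0)=\{\theta\in\Theta:\ \|m-m_0\|_\infty\le r_n,\ \|f-f_0\|_\infty\le r_n\}.$$
For a suitable logarithmic factor in $r_n$, a preliminary estimator places $\theta$ in such a neighbourhood (Remark~\ref{R:pilot}).

\begin{Th}\label{T:lin}
Let the errors be regular of order $\nu$. Assume that $\nu>1/2$ and $\bb>\nu+1/4$, or that $\bb>\nu+1/2$. Then
$$\sup_{\theta_0\in\Theta}\Delta_{\Theta_n(\theta_0)}\big(\cE_n,\cL_n(\theta_0)\big)\to0 .$$
\end{Th}

For $\bb>\nu+1/2$, this follows from Theorem~\ref{T:gauss} and a Taylor expansion. For $\nu+1/4<\bb<\nu+1/2$, the quadratic term of the expansion can exceed the noise level. We show that it can be estimated and subtracted without loss of information. For smaller $\bb$ this is impossible.

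\begin{Th}\label{T:nonlin}
Assume that the errors are regular of order $\nu$ and $\bb\le\nu+1/4$, or that they are centred normal and $\vec\beta$ is arbitrary. Let $\Theta_n^0=\{(m,1)\in\Theta:\|m\|_\infty\le n^{-1/4}\}$. Then
$$\liminf_{n\to\infty}\ \inf_{\cL}\ \Delta_{\Theta^0_n}(\cE_n,\cL)>0,$$
where the infimum is over all linear Gaussian experiments.
\end{Th}

\begin{Remark}
If $\bb\le\nu+1/4$, then $\Theta_n^0\subset\Theta_n((0,1))$ for large $n$. For $\nu>1/2$, the conclusion of Theorem~\ref{T:lin} therefore holds if and only if $\bb>\nu+1/4$. For $\nu\le1/2$, we do not decide linearity in the range $\nu+1/4<\bb\le\nu+1/2$.
\end{Remark}

\section{Examples}\label{sec:ex}

The symmetrized Gamma law has Fourier transform $(1+\sigma^2t^2)^{-\nu/2}$. Its density is proportional to $|t|^{(\nu-1)/2}K_{(\nu-1)/2}(|t|/\sigma)$. The expansions of the Bessel function $K$ at zero and at infinity show that it is regular of order $\nu$, for every $\nu>0$. The Laplace law is the case $\nu=2$. One-sided Gamma laws are not covered, since they violate the positivity in (G2). Table~\ref{tab} gives the results for isotropic smoothness $\beta$, for which $\bb=\beta/d$.

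\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
errors & equivalent to $\cG_n$ & locally linear, uniformly in the centre\\ \hline
symmetrized Gamma, $\nu=1/4$ & iff $\beta>d/4$ & no if $\beta\le d/2$, yes if $\beta>3d/4$\\
symmetrized Gamma, $\nu=1$ & for all $\beta>0$ & iff $\beta>5d/4$\\
Laplace & for all $\beta>0$ & iff $\beta>9d/4$\\
normal & for all $\beta>0$ & never, already at radius $n^{-1/4}$
\end{tabular}
\caption{The two thresholds for isotropic classes.}\label{tab}
\end{table}

Thus one covariate, two derivatives and Laplace errors give an experiment that is Gaussian but not linear. The same is true, with Laplace errors, for all the exponents $\beta_l\le1$ considered by \cite{CHPR}. To see why, let $m$ be a small, rapid oscillation. The covariate error almost erases it from $\E[Y\mid W]$, and a linear model that reproduces this loss cannot detect an oscillation with random signs. In the true model, the oscillation still increases the variance of $Y$.

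\section{Proofs}\label{sec:proofs}

\subsection{Proofs of theorems}

The propositions used below are proved in Section~\ref{sec:props} and the lemmas in Section~\ref{sec:app}. The wavelets $\psi_{ja}$, the norms of $H^{\pm\nu}$ and the bumps $\chi_i$ are also defined in Section~\ref{sec:app}. We shall use that H\"older classes are stable under products and smooth compositions. In particular, for $\theta\in\Theta$ and $i\le3$,
\begin{equation}\label{envelope}
\phi^{(i)}(y-m(\cdot))\in\Hd\big(\vec\beta,\phi(y)\Omega(y)\big),\qquad
\frac1{\Omega(y)}\le\frac{q_\theta(w,y)}{G(w)\phi(y)}\le\Omega(y).
\end{equation}

\subsubsection{Proof of Theorem \ref{T:gauss}}

\paragraph{Sufficiency.}
Choose $b\in(0,\bb)$ such that $\gamma=b+\nu_0\in(1/2,1)$. We check the conditions of Proposition~\ref{P:global} with $k=d+1$.

On each axis $w_l$, consider the maximal dyadic intervals $I$ with $|I|\le1$ and $\mathrm{dist}(I,\{0,1\})\ge|I|$. Keep those of length at least $n^{-3}$ that lie in $[-C\log n,C\log n]$. There are $O(\log n)$ of them. On the axis $y$, take the unit intervals in $[-C\sqrt{\log n},C\sqrt{\log n}]$. The boxes $B$ are the products of these intervals. Each coordinate of $W$ has a bounded density and an exponential moment, so (R2) holds if $C$ is large.

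Let $(w_B,y_B)$ be the centre of $B$ and let $\pi_B=|B|G(w_B)\phi(y_B)$. By \eqref{envelope} and Lemma~\ref{L:spaces}(i), the function $x\mapsto f(x)\phi(y-m(x))$ and its derivative in $y$ have norm $\|\cdot\|_{(b)}$ at most $\phi(y_B)\Omega(y_B)$ when $|y-y_B|\le1$. Apply Lemma~\ref{L:smooth}(i) in the variables $x_1,\dots,x_d$ in turn. This is legitimate because increments and convolutions in different variables commute. We obtain $\|q_\theta^B\|_{(\gamma)}\le\Omega(y_B)$, while \eqref{envelope} gives $q_\theta^B\ge1/\Omega(y_B)$. Hence (R1) holds with $A_n=\exp(C\sqrt{\log n})$.

For (R3), suppose that $\|q_\theta-q_{\theta'}\|_1\le n^{-c}$, with $\theta'=(m',f')$. By the Cauchy--Schwarz inequality, $\int(1+|y|)|q_\theta-q_{\theta'}|\le Cn^{-c/2}$. Thus $\|g*\eta\|_1\le Cn^{-c/2}$ for $\eta=f-f'$ and for $\eta=mf-m'f'$. By (G1), $|\cF\eta(t)|\le Cn^{-c/2}(1+|t|)^{d\nu}$. Integrate $\eta$ against a smooth probability density of width $\rho$, supported in the cube next to a given point. This gives
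$$\|\eta\|_\infty\le C\rho^{\min(1,\beta_1,\dots,\beta_d)}+Cn^{-c/2}\rho^{-d(\nu+1)}.$$
Taking for $\rho$ a small negative power of $n$ and using $f\ge1/L$, we get $\|m-m'\|_\infty+\|f-f'\|_\infty\le Cn^{-c''}$ for some $c''>0$. Then $|q_\theta-q_{\theta'}|\le n^{-c''}G\phi\,\Omega$, which implies (R3).

\paragraph{Necessity.}
Let $\bb+\nu\le1/2$. Fix a large $K$ and then a small $\kappa\in(0,1)$; the constants below depend on neither. Take the bumps of Lemma~\ref{L:bumps} with $N/n\to K$, and set $a=\kappa N^\nu/\sqrt n$. For large $n$ we have $a\le2\kappa\sqrt K N^{-\bb}$. Hence, if $\kappa$ is small enough, $\theta_\omega=(0,1+a\chi_\omega)\in\Theta$ for all $\omega\in\{-1,1\}^N$. With $q_0=G\otimes\phi$ and $\ell_i=a(g*\chi_i)/G$, we have $q_{\theta_\omega}=q_0(1+\sum_i\omega_i\ell_i)$. Lemma~\ref{L:bumps} and the bound $G\le1$ give
\begin{equation}\label{scores}
\sum_i|\ell_i|\le\frac{C\kappa}{\sqrt n},\qquad n\int\ell_i^2q_0\ge\frac{c\kappa^2}N .
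\end{equation}

In both experiments, the likelihood ratio of $\theta_\omega$ with respect to $\theta_0=(0,1)$ has the form
\begin{equation}\label{LRexp}
1+\sum_i\omega_i\xi_i+R_\omega,\qquad\E_0R_\omega^2\le C\kappa^4 .
\end{equation}
In $\cE_n$, take $\xi_i=\sum_{p\le n}\ell_i(W_p)$. Then $\E_0R_\omega^2=(1+x)^n-1-nx$, where $x=\int(\sum_i\omega_i\ell_i)^2q_0\le C\kappa^2/n$. In $\cG_n$, take $\xi_i=\int\sqrt{nq_0}\,\ell_i\,d\B$. The drift $2\sqrt n(\sqrt{q_{\theta_\omega}}-\sqrt{q_0})$ has $L_2$ norm at most $C\kappa$ and is within $C\kappa^2/\sqrt n$ of $\sqrt{nq_0}\sum_i\omega_i\ell_i$, which gives \eqref{LRexp}.

Put the uniform prior on $\omega$. The statistician chooses $\hat\omega\in\{-1,1\}^N$ and gains $\mathrm{sign}\la\omega,\hat\omega\ra$, with $\mathrm{sign}\,0=0$. For fixed $\hat\omega$, this gain has prior mean zero, and its product with $\omega_i$ has prior mean $b_N\hat\omega_i$, where $b_N=\E|\sum_i\omega_i|/N\asymp N^{-1/2}$. By \eqref{LRexp}, the best Bayes gain is $b_N\sum_i\E_0|\xi_i|+O(\kappa^2)$. By \eqref{scores}, it is at most $C\kappa/\sqrt K+C\kappa^2$ in $\cE_n$. In $\cG_n$ the $\xi_i$ are normal, so it is at least $c\kappa-C\kappa^2$. For $K$ large and $\kappa$ small, these values stay apart. Their difference is at most $2\Delta_\Theta(\cE_n,\cG_n)$, which completes the proof. \qed

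\subsubsection{Proof of Theorem \ref{T:other}}

For (b), apply Proposition~\ref{P:global} with the single box $[0,1]^k$ and $\pi_B=1$. Condition (R3) follows from H\"older continuity.

For (a), let $\bar q=g\otimes\phi$. Then $q_\theta(z)/\bar q(z)=\int e^{\la z,\xi\ra}\mu_\theta(d\xi)$, where $\mu_\theta$ is a positive measure with mass in $[c,1]$, carried by a fixed compact set. Take the unit boxes in $[-R,R]^{d+1}$, with $R=\lceil C\sqrt{\log n}\rceil$, and let $\pi_B$ be the value of $\bar q$ at the centre of $B$. Then (R2) holds. Differentiation under the integral gives (R1), with $\gamma=3/4$ and $A_n=e^{CR}$.

Suppose now that $\|q_\theta-q_{\theta'}\|_1\le n^{-c}$. Let $F=(q_\theta-q_{\theta'})/\bar q$, and let $P$ be its Taylor polynomial at zero of degree $K=\lfloor c\log n/\log\log n\rfloor$. For $1\le\rho\le K$, we have $|F-P|\le(C\rho/K)^K$ on $[-\rho,\rho]^{d+1}$. An expansion in Legendre polynomials shows that $|P|\le(CR)^K\int_{[-1,1]^{d+1}}|P|$ on $[-R,R]^{d+1}$. On this set, therefore,
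$$|F|\le(CR)^K\big(Cn^{-c}+(C/K)^K\big)+(CR/K)^K=n^{-c/2+o(1)} .$$
This proves (R3). \qed

\subsubsection{Proof of Theorem \ref{T:lin}}

By Theorem~\ref{T:gauss}, it is enough to compare $\cG_n$ with $\cL_n(\theta_0)$. After subtracting the known function $2\sqrt{q_0}$, their drifts differ by $\sqrt{q_0}\rho_\theta$, where
$$\rho_\theta=2\sqrt{q_\theta/q_0}-2-\ell_\theta .$$
All bounds below are uniform in $\theta_0\in\Theta$ and $\theta\in\Theta_n(\theta_0)$.

\paragraph{Expansion of $\rho_\theta$.}
For $i=0,1,2$, let $T_i\eta=q_0^{-1}\,g*[\eta\,\phi^{(i)}(y-m_0)]$. By \eqref{envelope}, $|T_i\eta|\le\|\eta\|_\infty\Omega$. Let $v=f-f_0$. Let $u$ be either $f_0(m-m_0)$ or $f(m-m_0)$; the two choices differ by at most $r_n^2$. Expand $\phi(y-m)$ around $m_0$, and use $2\sqrt{1+x}=2+x-x^2/4+O(|x|^3)$, which holds for all $x\ge-1$. For both choices of $u$ we get
\begin{equation}\label{rho}
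\rho_\theta=-T_1\Big(\frac{uv}{f_0}\Big)+\frac12T_2\Big(\frac{u^2}{f_0}\Big)-\frac14(T_0v-T_1u)^2+O(r_n^3\Omega).
\end{equation}
In particular $\|\rho_\theta\|_{L_2(q_0)}\le Cr_n^2$. If $\bb>\nu+1/2$, this is $o(n^{-1/2})$ and the theorem follows.

Assume from now on that $\nu>1/2$ and $\bb>\nu+1/4$. Since $n^{-1/2}=N_n^{-\bb-\nu-1/2}$, we have $r_n^3=o(n^{-1/2})$. By Lemma~\ref{L:spaces}(i) and (iii), multiplication by a function of $\Hd(\vec\beta,C_0)$ has norm at most $CC_0$ on $H^\nu$ and on $H^{-\nu}$. This applies to $m_0$, $1/f_0$ and $\phi^{(i)}(y-m_0)$. With \eqref{envelope} and Lemma~\ref{L:smooth}(ii), integration in $y$ gives
\begin{equation}\label{Tbound}
\|\Omega\,T_i\eta\|_{L_2(q_0)}\le C\nm\eta .
\end{equation}

\paragraph{Estimation of linear forms.}
For $\varphi\in H^\nu$, let $\bar\varphi$ be its extension to $\R^d$ of smallest norm, and define $\mathcal D\varphi$ by $\cF(\mathcal D\varphi)(t)=\cF\bar\varphi(t)/\cF g(-t)$. This is the deconvolution operator of \cite{FT} and \cite{CHPR}. It is linear, $\|\mathcal D\varphi\|_2\le C\np\varphi$, and $\int\mathcal D\varphi\,(g*\eta)=\int\varphi\eta$. Set
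$$V_\varphi(w,y)=\mathcal D\varphi(w),\qquad U_\varphi(w,y)=y\,\mathcal D\varphi(w)-\mathcal D(m_0\varphi)(w).$$
In $\cE_n$, the empirical means of $V_\varphi-\int f_0\varphi$ and of $U_\varphi$ are unbiased for $\int v\varphi$ and $\int u\varphi$, with $u=f(m-m_0)$. In $\cL_n(\theta_0)$, the same is true of $\int V_\varphi\sqrt{q_0}\,dZ$ and $\int U_\varphi\sqrt{q_0}\,dZ$, with $u=f_0(m-m_0)$. Indeed, $\int q_0\ell_\theta\,dy=g*v$ and $\int yq_0\ell_\theta\,dy=g*(m_0v+u)$. All four variances are at most $C\np\varphi^2/n$, because $\int(1+y^2)q_\theta(w,y)dy\le C$. Splitting the experiment into two independent halves gives two independent sets of such estimators.

\paragraph{Estimation of $\rho_\theta$.}
Proposition~\ref{P:prod} provides estimators of $uv$ and $u^2$ with error $o_P(n^{-1/2})$ in $H^{-\nu}$. By \eqref{Tbound}, the first two terms of \eqref{rho} are then estimated with error $o_P(n^{-1/2})$ in $L_2(q_0)$.

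For the third term, let $\hat u,\hat v$ be the estimated wavelet series restricted to $2^{|j|}\le N_n$. Their mean squared errors in $H^{-\nu}$ are $\lessapprox N_n/n+N_n^{-2\bb-2\nu}=2N_n/n$. The function $\ell^*=T_0v-T_1u$ satisfies $|\ell^*|\le r_n\Omega$. Let $\hat\ell$ be $T_0\hat v-T_1\hat u$, clipped to this range. Then
$$\E\|\hat\ell^2-\ell^{*2}\|_{L_2(q_0)}\le2r_n\E\|\Omega(\hat\ell-\ell^*)\|_{L_2(q_0)}\lessapprox N_n^{1/2-\bb}n^{-1/2},$$
which is $o(n^{-1/2})$ since $\bb>1/2$.

\paragraph{Conclusion.}
We have estimated $\sqrt{q_0}\rho_\theta$ with $L_2$ error $o_P(n^{-1/2})$ in $\cE_n$ and in $\cL_n(\theta_0)$. The same bounds hold with half the sample size, and Theorem~\ref{T:gauss} carries the first estimator over to $\cG_{n/2}$. For $t$ in a countable dense subset of $L_2$, let $\Theta_t=\{\theta\in\Theta_n(\theta_0):\|\sqrt{q_0}\rho_\theta-t\|_2\le\epsilon_nn^{-1/2}\}$, where $\epsilon_n\to0$ slowly enough. On $\Theta_t$, adding or subtracting the known function $2\sqrt{q_0}+t$ turns each of $\cG_{n/2}$ and $\cL_{n/2}(\theta_0)$ into the other, up to $\epsilon_n$ in total variation. A white noise experiment of size $n$ is equivalent to two independent copies of size $n/2$, so Lemma~\ref{L:swap} concludes. \qed

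\begin{Remark}\label{R:pilot}
The statistics $\mathcal D\psi_{ja}(W)$ and $Y\mathcal D\psi_{ja}(W)$ are unbiased for the wavelet coefficients of $f$ and $mf$, with variance at most $C2^{2\nu|j|}$. Medians of $C\log n$ block means estimate all coefficients with $2^{|j|}\le N_n$ to within $C2^{\nu|j|}\sqrt{\log n/n}$, with probability tending to one. By Lemma~\ref{L:spaces}(i), the truncated series have sup norm error at most $N_n^{-\bb}(\log n)^C$. A nearly closest pair $(\hat f,\hat m\hat f)$ with $\hat\theta=(\hat m,\hat f)\in\Theta$ then satisfies $\theta\in\Theta_n(\hat\theta)$, for a radius $r_n$ of this form.
\end{Remark}

\subsubsection{Proof of Theorem \ref{T:nonlin}}

For normal errors, fix any $\nu\ge\bb$. Only Lemma~\ref{L:smooth}(ii) and the first part of Lemma~\ref{L:bumps} will be used, and both hold in that case.

Fix a small $\kappa\in(0,1)$; the constants below do not depend on it. Take $a=c_0N^{-\bb}$, with $c_0$ as in Lemma~\ref{L:bumps} and $N$ chosen so that $\sqrt n\,a^2\to\kappa$. For large $n$, $\theta_z=(a\chi_z,1)$ belongs to $\Theta_n^0$ for all $z\in[-1,1]^N$. Suppose that, for arbitrarily large $n$, some linear Gaussian experiment $\cL$ satisfies $\Delta_{\Theta_n^0}(\cE_n,\cL)\le\kappa^2$. Normalize its noise level to one. The squared distance between its drifts at $\theta_z$ and at $\theta_0=(0,1)$ is $z^\top\Gamma z$, for some positive semidefinite matrix $\Gamma$.

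\paragraph{Control of $\Gamma$.}
For $z\in[-1,1]^N$ we have $q_{\theta_z}/q_0-1=as^{-2}y\,(g*\chi_z)/G+O(a^2\Omega)$. Suppose that $\sum_i z_i^4\le1$, so that $\sum_iz_i^2\le\sqrt N$. Lemmas~\ref{L:smooth}(ii) and \ref{L:bumps} give
$$n\int\frac{(q_{\theta_z}-q_0)^2}{q_0}\le Cna^2N^{-1/2-2\nu}+Cna^4\le C\kappa^2,$$
because $N^{-1/2-2\nu}\le N^{-2\bb}=a^2/c_0^2$. The total variation distance between $\theta_z$ and $\theta_0$ is thus at most $C\kappa$ in $\cE_n$, and hence also in $\cL$. For small $\kappa$, this forces $z^\top\Gamma z\le C\kappa^2$. By homogeneity,
$$z^\top\Gamma z\le C\kappa^2\Big(\sum_iz_i^4\Big)^{1/2}\quad\text{for all }z\in\R^N .$$
Take expectations with $z\sim\mathcal N(0,\Gamma)$. This gives $\|\Gamma\|_{HS}^2\le C\kappa^2(3\sum_i\Gamma_{ii}^2)^{1/2}$ for the Hilbert--Schmidt norm, and so $\|\Gamma\|_{HS}\le C\kappa^2$.

\paragraph{A testing problem.}
Test $\theta_0$ against the uniform mixture of the $\theta_\omega$, $\omega\in\{-1,1\}^N$. Let $\omega,\omega'$ be independent uniform sign vectors and $\zeta$ a standard normal vector. Using $\cosh x\le e^{x^2/2}$ twice, we bound the $\chi^2$ divergence in $\cL$ by
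$$\E e^{\omega^\top\Gamma\omega'}-1\le\E e^{\omega^\top\Gamma\zeta}-1\le\E e^{|\Gamma\zeta|^2/2}-1=\det(I-\Gamma^2)^{-1/2}-1\le C\kappa^4 .$$
So the two hypotheses are within $C\kappa^2$ in total variation in $\cL$, and therefore in $\cE_n$.

On the other hand, the statistic $n^{-1/2}\sum_p(Y_p^2-s^2)$ converges in law to $\mathcal N(0,2s^4)$ under $\theta_0$. By Lyapunov's theorem, it converges to $\mathcal N(\kappa\|\chi\|_2^{2d},2s^4)$ under $\theta_\omega$, uniformly in $\omega$. The total variation distance in $\cE_n$ is thus at least $c\kappa-o(1)$. This is a contradiction if $\kappa$ is small. \qed

\subsection{Statements and proofs of auxiliary results}

\subsubsection{Statements and proofs of propositions}\label{sec:props}

We use the orthonormal tensor Haar system on $[0,1]^k$. In one variable, the constant has level $0$, and the $2^{i-1}$ Haar functions with supports of length $2^{1-i}$ have level $i$. The level of a tensor product is the sum of the levels of its factors. Let $D_i$ be the number of functions of level $i$. Their squares add up to $D_i$ at almost every point, and $D_i\le(i+1)^k2^i$. Let $h_i$ be the projection of $h$ on level $i$. A Haar coefficient is a multiple of an average of mixed increments, so
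\begin{equation}\label{haar}
\|h_i\|_\infty\le C(i+1)^k\min\big(\|h\|_\infty,\,2^{-\gamma i}\|h\|_{(\gamma)}\big).
\end{equation}

\begin{Prop}\label{P:local}
Let $\lambda$ be a function on $[0,1]^k$ with $0<M\le\lambda\le AM$. Let $a_i\ge0$ satisfy $a=\sum_ia_i\le1$. Take as parameters the functions $h=\sum_ih_i$ with $\|h_i\|_\infty\le a_i$. For every $J\in\N$, the Le Cam distance between a Poisson process with intensity $\lambda e^h$ and the observation of $dZ=2\sqrt{\lambda e^h}\,dz+d\B$ is at most
$$CA\Big\{\big(\sqrt{J+1}+\log(1+M)\big)\sum_{i\le J}a_i\sqrt{D_0+\dots+D_i}+\sqrt M\Big(a^2+\sum_{i>J}a_i\Big)\Big\},$$
where $C$ is an absolute constant.
\end{Prop}

\begin{proof}
\emph{Step 1: reduction to exponential families.} In either model, the total variation distance between two intensities is at most the $L_2$ distance between their square roots. We may thus replace $h$ by $\sum_{i\le J}h_i$ at a cost $C\sqrt{AM}\sum_{i>J}a_i$. We may then replace the Gaussian drift by $2\sqrt\lambda+\sqrt\lambda h$ at a cost $C\sqrt{AM}a^2$. Now $h=\la u,H\ra$, where $H(z)$ is the vector of Haar functions of levels $0,\dots,J$.

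For a random vector $F$, let $\cX(F)$ be the experiment with laws $e^{\la u,x\ra}P_F(dx)/\E e^{\la u,F\ra}$. Let $S_t$ be the integral of $H$ against a compensated Poisson process of intensity $t\lambda$. Let $V\sim\mathcal N(0,\Lambda)$, with $\Lambda=\int HH^\top\lambda\succeq MI$. By sufficiency, the two experiments are equivalent to $\cX(S_1)$ and $\cX(V)$.

Let $\Sigma$ be the diagonal matrix with entries $(J+1)D_i$ on level $i$, so that $\la H,\Sigma^{-1}H\ra=1$. Let $\zeta\sim\mathcal N(0,\Sigma)$ be independent of the other variables. Under the tilt by $e^{\la u,F+\zeta\ra}$, the sum $F+\zeta$ is sufficient for $(F,\zeta)$, the two components stay independent, and $\zeta\sim\mathcal N(\Sigma u,\Sigma)$. Hence
\begin{equation}\label{addnoise}
\Delta\big(\cX(F),\cX(F+\zeta)\big)\le\sup_u\la u,\Sigma u\ra^{1/2}\le\sqrt{J+1}\sum_{i\le J}a_i\sqrt{D_i}.
\end{equation}
It remains to compare $\cX(F_0)$ and $\cX(F_1)$, where $F_t=S_{1-t}+\sqrt t\,V+\zeta$ has independent summands.

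\emph{Step 2: a triangular velocity field.} Fix $t\in[0,1]$ and let $\Sigma_t=tMI+\Sigma$. Since $\Lambda\succeq MI$, we can write $F_t=\Gamma+F_t'$, with $\Gamma\sim\mathcal N(0,\Sigma_t)$ independent of $F'_t$. For a vector $y$, set
$$Q_\Gamma(y)=\exp\big(\la y,\Sigma_t^{-1}\Gamma\ra-\tfrac12\la y,\Sigma_t^{-1}y\ra\big)-1-\la y,\Sigma_t^{-1}\Gamma\ra .$$
The Gaussian shift and integration by parts formulas give, for smooth compactly supported $\Phi$,
\begin{equation}\label{shift}
\E\big[\nabla\Phi(F_t+y)-\nabla\Phi(F_t)-\nabla^2\Phi(F_t)y\big]=\E\big[Q_\Gamma(y)\nabla\Phi(F_t)\big].
\end{equation}
A direct computation gives
\begin{equation}\label{Qcov}
\E\big[Q_\Gamma(y)Q_\Gamma(y')\big]=e^x-1-x,\qquad x=\la y,\Sigma_t^{-1}y'\ra .
\end{equation}

We join $0$ to $H(z)$ by switching on one level at a time, starting with the coarsest. For $0\le\rho\le J+1$, let $y_\rho(z)$ be $H(z)$ with level $i$ multiplied by $\min(1,(\rho-i)_+)$. Let $\dot y_\rho$ be its derivative in $\rho$. The logarithm of the characteristic function of $F_t$ is affine in $t$, and Fourier inversion yields
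\begin{align*}
\frac d{dt}\E\Phi(F_t)&=-\int\E\Big[\Phi(F_t+H)-\Phi(F_t)-\la H,\nabla\Phi(F_t)\ra-\tfrac12\la H,\nabla^2\Phi(F_t)H\ra\Big]\lambda\,dz\\
&=-\E\la R_t,\nabla\Phi(F_t)\ra,\qquad\text{where }R_t=\int_0^{J+1}\!\!\int\dot y_\rho\,Q_\Gamma(y_\rho)\,\lambda\,dz\,d\rho .
\end{align*}
The second equality follows by differentiating the bracket along $y_\rho$ and applying \eqref{shift}. Thus the laws of $F_t$ solve the continuity equation with velocity $v_t(x)=-\E[R_t\mid F_t=x]$. Since $\la y_\rho,\Sigma_t^{-1}y_\rho\ra\le1$, \eqref{Qcov} shows that $\E|R_t|^2$ is bounded in $t$.

We now use the superposition principle \citep[Theorem~8.2.1]{AGS}. It states that a weakly continuous solution $(\mu_t)$ of the continuity equation with $\int_0^1\!\int|v_t|^2d\mu_t\,dt<\infty$ is the family of marginals of a process $(\xi_t)$ whose paths are absolutely continuous and satisfy $\dot\xi_t=v_t(\xi_t)$ for almost every $t$. This process does not depend on $u$.

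\emph{Step 3: the likelihood ratios along the flow.} Let $\mathsf L_t=e^{\la u,\xi_t\ra}/\E e^{\la u,F_t\ra}$. The conditional laws of $\xi_1$ given $\xi_0$, and of $\xi_0$ given $\xi_1$, are Markov kernels. They show that $\Delta(\cX(F_0),\cX(F_1))\le\sup_u\E|\mathsf L_1-\mathsf L_0|$. The derivative in $t$ of $\log\E e^{\la u,F_t\ra}$ is $-\tau$, where $\tau=\int(e^h-1-h-h^2/2)\lambda$. Differentiating $\mathsf L_t$ and using the conditional Jensen inequality, we get
\begin{equation}\label{flow}
\E|\mathsf L_1-\mathsf L_0|\le\int_0^1\E\big[\mathsf L_t\,|\la u,v_t(\xi_t)\ra+\tau|\big]dt\le\int_0^1\E_u\big|\la u,R_t\ra-\tau\big|\,dt,
\end{equation}
where $\E_u$ refers to the tilt by $e^{\la u,F_t\ra}$.

Under this tilt, $\Gamma=\Sigma_tu+\Gamma_0$ with $\Gamma_0\sim\mathcal N(0,\Sigma_t)$. Write $h^\rho=\la u,y_\rho\ra$. Then $|h^\rho|\le a\le1$, and $\la u,\dot y_\rho\ra=h_i$ for $i<\rho<i+1$. We have the identity
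$$Q_\Gamma(y_\rho)=e^{h^\rho}Q_{\Gamma_0}(y_\rho)+(e^{h^\rho}-1)\la y_\rho,\Sigma_t^{-1}\Gamma_0\ra+(e^{h^\rho}-1-h^\rho).$$
The last term contributes exactly $\tau$ to $\la u,R_t\ra$. We bound the other two for fixed $\rho\in(i,i+1)$.

For the first term, use \eqref{Qcov}, the inequality $0\le e^x-1-x\le x^2$ for $|x|\le1$, and orthonormality. Since $y_\rho$ vanishes above level $i$,
$$\E\Big(\int h_ie^{h^\rho}Q_{\Gamma_0}(y_\rho)\lambda\Big)^2\le C(AMa_i)^2\iint\la y_\rho(z),\Sigma_t^{-1}y_\rho(z')\ra^2dz\,dz'\le C(AMa_i)^2\,\frac{D_0+\dots+D_i}{(tM+1)^2}.$$
For the second term, Bessel's inequality gives
$$\E\Big(\int h_i(e^{h^\rho}-1)\la y_\rho,\Sigma_t^{-1}\Gamma_0\ra\lambda\Big)^2\le\frac{\|h_i(e^{h^\rho}-1)\lambda\|_2^2}{tM}\le\frac{CA^2Ma_i^2a^2}t .$$
Take square roots and integrate in $\rho$ and $t$. The right side of \eqref{flow} is then at most
$$CA\log(1+M)\sum_{i\le J}a_i\sqrt{D_0+\dots+D_i}+CA\sqrt M\,a^2 .$$
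Together with \eqref{addnoise} and the costs in Step 1, this proves the proposition.
\end{proof}

The next proposition turns this local bound into a global statement. Given a box $B\subset\R^k$ and a number $\pi_B>0$, let $q^B$ denote the function $|B|q/\pi_B$, transported to $[0,1]^k$ by rescaling each axis.

\begin{Prop}\label{P:global}
Let $(q_\theta)$ be a family of densities on $\R^k$ and let $1/2<\gamma<1$. Suppose that for each $n$ there are at most $A_n=n^{o(1)}$ disjoint boxes $B$, and numbers $\pi_B>0$, with the following properties.
\begin{itemize}
\item[(R1)] $q_\theta^B\ge1/A_n$ and $\|q^B_\theta\|_{(\gamma)}\le A_n$ for all $\theta$ and $B$.
\item[(R2)] The mass of $q_\theta$ outside the boxes is $o(1/n)$, uniformly in $\theta$.
\item[(R3)] For each $c>0$ there is $c'>0$ such that, for large $n$, $\|q_\theta-q_{\theta'}\|_1\le n^{-c}$ implies $\max_B\|q^B_\theta-q^B_{\theta'}\|_\infty\le n^{-c'}$.
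\end{itemize}
Then a sample of size $n$ from $q_\theta$ is asymptotically equivalent to $dZ=2\sqrt{q_\theta}\,dz+n^{-1/2}d\B$.
\end{Prop}

\begin{proof}
Set $M_B=n\pi_B$ and $\alpha=\gamma/(2\gamma+1)>1/4$. By (R1), $M_B\lessapprox n$. By Lemma~\ref{L:spaces}(ii), the norms $\|\cdot\|_{(\gamma)}$ of $\log q_\theta^B$ and $(q^B_\theta)^{1/2}$ are $\lessapprox1$. Call $\theta$ and $\theta'$ \emph{close} if $\|q_\theta^B-q_{\theta'}^B\|_\infty\le A_n'M_B^{-\alpha}$ for all $B$, where $A_n'$ is a large fixed power of $A_n\log n$.

\emph{Step 1: preliminary estimators.} Consider a sample of size $\lfloor n/2\rfloor$, a Poisson process of intensity $nq_\theta/2$, or the Gaussian experiment of size $n/2$. In each case we construct an estimator $\hat\theta$ with finitely many values that is close to $\theta$ with probability tending to one, uniformly in $\theta$.

Boxes with $M_B\le1$ impose no condition. On another box, choose $I$ with $2^I\asymp M_B^{1/(2\gamma+1)}$. Estimate the Haar coefficients of $q_\theta^B$ up to level $I$ by their empirical versions. These have variance $\lessapprox1/M_B$, and each observation contributes at most $C2^{I/2}/M_B\le CM_B^{-1/2}$. By Bernstein's inequality and a union bound, all errors are $\lessapprox M_B^{-1/2}$ with probability tending to one. By \eqref{haar}, the truncated series then has sup norm error
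$$\lessapprox2^{I/2}M_B^{-1/2}+2^{-\gamma I}\asymp M_B^{-\alpha}.$$
In the Gaussian experiment, do the same for $(q_\theta^B)^{1/2}$ and square the result.

By (R1) and the Arzel\`a--Ascoli theorem, the parameter set has a finite $1/n$-net for the distance $\max_B\|q_\theta^B-q^B_{\theta'}\|_\infty$. Let $\hat\theta$ be the first element of the net that is within $A_n'M_B^{-\alpha}/2$ of the estimate on every box with $M_B>1$, and a fixed element if there is none. It has the required property.

\emph{Step 2: local equivalence.} If $\theta$ is close to $\theta'$, then (R1) and (R2) give
\begin{equation}\label{hell}
\|\sqrt{q_\theta}-\sqrt{q_{\theta'}}\|_2^2\lessapprox\frac1n\Big(1+\sum_BM_B^{1-2\alpha}\Big)\lessapprox n^{-2\alpha}.
\end{equation}
By (R3), there is therefore $c>0$ such that $h=\log(q^B_\theta/q^B_{\theta'})$ satisfies
$$\|h\|_\infty\lessapprox\epsilon_B:=\min(n^{-c},M_B^{-\alpha}),\qquad\|h\|_{(\gamma)}\lessapprox1 .$$
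Fix $\theta'$ and apply Proposition~\ref{P:local} on $B$, with $\lambda=M_Bq^B_{\theta'}/2$ and $J=\lceil2\log_2n\rceil$. By \eqref{haar}, we may take $a_i=n^{o(1)}(i+1)^k\min(\epsilon_B,2^{-\gamma i})$. Then $a\lessapprox\epsilon_B$, and
$$\sum_{i\le J}a_i\sqrt{D_0+\dots+D_i}\lessapprox\epsilon_B^{1-1/(2\gamma)},\qquad
\sqrt{M_B}\,a^2\lessapprox\epsilon_B^{2-1/(2\alpha)}=\epsilon_B^{1-1/(2\gamma)}.$$
Moreover $\sqrt{M_B}\sum_{i>J}a_i\lessapprox n^{-1/2}$. Since $\gamma>1/2$, the Le Cam distance on $B$ is at most a fixed negative power of $n$.

In both experiments the restrictions to different boxes are independent, and there are $n^{o(1)}$ boxes. By (R2), the observation outside the boxes is within $o(1)$ of the empty process or of pure noise. So the Poisson and Gaussian experiments of size $n/2$ are asymptotically equivalent on the set of parameters close to $\theta'$, uniformly in $\theta'$. By Step 1 and Lemma~\ref{L:swap}, those of size $n$ are globally equivalent.

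\emph{Step 3: removing the Poisson sample size.} Let $n'$ be Poisson with mean $n$. To pass from $n$ observations to $n'$, or conversely, discard the surplus or add independent draws from $q_{\hat\theta}$. Here $\hat\theta$ is computed from the first $\lfloor n/2\rfloor$ observations, Poisson points being ordered at random. With probability tending to one, $|n'-n|\le\sqrt n\log n$ and $\hat\theta$ is close to $\theta$. Given the data, the law of the added draws is then within
$$(\sqrt n\log n)^{1/2}\|\sqrt{q_{\hat\theta}}-\sqrt{q_\theta}\|_2\lessapprox n^{1/4-\alpha}$$
of the correct law in total variation, by \eqref{hell}. This tends to zero.
\end{proof}

The last proposition is the source of the threshold $\nu+1/4$ in Theorem~\ref{T:lin}.

\begin{Prop}\label{P:prod}
Let $\nu>1/2$ and $\bb>\nu+1/4$. Let $\eta,\eta'\in\Hd(\vec\beta,C)$ have sup norms at most $Cr_n$. Suppose that we observe two independent random linear forms on the span of the wavelets, whose values at $\varphi$ have means $\int\eta\varphi$ and $\int\eta'\varphi$ and variances at most $C\np\varphi^2/n$. Then $\eta\eta'$ can be estimated with mean squared error $o(1/n)$ in $H^{-\nu}$, uniformly in $\eta$ and $\eta'$.
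\end{Prop}

\begin{proof}
Let $\eta_j$ be the projection of $\eta$ on the wavelets of index $j\in\N^d$, and let $\eta_j+\xi_j$ be its unbiased estimator. Define $\eta'_{j'}$ and $\xi'_{j'}$ in the same way. By Lemma~\ref{L:spaces}(i), the coefficients of $\eta_j$ and $\eta_j'$ are at most $C2^{-|j|/2}b_j$, where $b_j=\min(r_n,2^{-\bb|j|})$.

For a pair $(j,j')$, let $P\ge R$ be the two numbers $2^{|j|}$ and $2^{|j'|}$, and let $\Pi=P^{\bb+\nu}R^{\bb-\nu}$. For a small $\epsilon>0$, our estimator is
$$\sum_{(j,j'):\ \Pi\le n^{1/2+\epsilon}}(\eta_j+\xi_j)(\eta'_{j'}+\xi'_{j'}).$$
By symmetry, it suffices to bound the terms with $P=2^{|j|}$.

\emph{Bias.} By Lemma~\ref{L:spaces}(iii), $\nm{\eta_j\eta'_{j'}}\le C\nm{\eta_j}\np{\eta'_{j'}}\le C/\Pi$. The omitted pairs contribute at most $Cn^{-(1/2+\epsilon)(1-\epsilon)}\sum_{j,j'}\Pi^{-\epsilon}=o(n^{-1/2})$.

\emph{Variance.} Let $\sigma=\sum_l|j_l-j'_l|$, so that $2^\sigma\ge P/R$. Lemma~\ref{L:spaces}(iii), applied in each variable separately, gives $\nm{\psi_{ja}\psi_{j'a'}}\le C2^{-\nu\sigma}$. Each $\psi_{ja}$ overlaps at most $C(2^\sigma R/P)^{1/2}$ of the $\psi_{j'a'}$, and each $\psi_{j'a'}$ overlaps at most $C(2^\sigma P/R)^{1/2}$ of the $\psi_{ja}$. Since $\nu>1/2$, it follows that
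\begin{align*}
\sum_{a,a'}\nm{\psi_{ja}\psi_{j'a'}}^2&\le C\sqrt{PR}\,2^{(1/2-2\nu)\sigma}\le CP(R/P)^{2\nu},\\
\sum_a\nm{\psi_{ja}\eta'_{j'}}^2&\le C2^{(1-2\nu)\sigma}b_{j'}^2\le C(R/P)^{2\nu-1}b_{j'}^2,\\
\sum_{a'}\nm{\eta_j\psi_{j'a'}}^2&\le C2^{(1-2\nu)\sigma}b_j^2\le Cb_{j'}^2 .
\end{align*}
The coefficient vectors of $\xi_j$ and $\xi'_{j'}$ are independent and centred. Their covariance matrices are bounded by $CP^{2\nu}/n$ and $CR^{2\nu}/n$ times the identity. Since $H^{-\nu}$ is a Hilbert norm,
\begin{equation}\label{pairvar}
n\,\E\nm{\xi_j\xi'_{j'}+\xi_j\eta'_{j'}+\eta_j\xi'_{j'}}^2\le C\,\frac{PR^{4\nu}}n+CPR^{2\nu-1}b_{j'}^2 .
\end{equation}

Let $p=(4\nu+1)/(2\bb)$. The assumption $\bb>\nu+1/4$ says that $p<2$. Since $P\ge R$ and $p(\bb+\nu)\ge1$, we have $PR^{4\nu}\le\Pi^p\le n^{p(1/2+\epsilon)}$ for the retained pairs. Next, considering $R\le N_n$ and $R>N_n$ separately, we find $R^{2\nu-1}b_{j'}^2\lessapprox N_n^{2\nu-1-2\bb}\le N_n^{-3/2}$. Finally, $\bb+\nu>5/4$ gives
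$$P\le n^{(1/2+\epsilon)/(\bb+\nu)}\le N_n^{7(1+2\epsilon)/5}.$$
For small $\epsilon$, both terms in \eqref{pairvar} are therefore at most $n^{-c}$. The estimator contains $O((\log n)^{2d})$ pairs, and the triangle inequality concludes.
\end{proof}

\subsubsection{Appendix}\label{sec:app}

\begin{lemma}\label{L:swap}
Let $\mathcal A$ and $\mathcal B$ be experiments with the same parameter set, and let $(\Theta_t)$ be countably many subsets with $\Delta_{\Theta_t}(\mathcal A,\mathcal B)<\epsilon$. Suppose that each experiment has a possibly randomized estimator $\hat t$ with $P_\theta(\theta\notin\Theta_{\hat t})\le\epsilon$ for all $\theta$. Then $\Delta(\mathcal A\otimes\mathcal A,\mathcal B\otimes\mathcal B)\le4\epsilon$.
\end{lemma}

\begin{proof}
Compute $\hat t$ from the first factor and apply to the second the kernel associated with $\Theta_{\hat t}$, in either direction. By independence, $\Delta(\mathcal A\otimes\mathcal A,\mathcal A\otimes\mathcal B)\le2\epsilon$. Computing $\hat t$ from the second factor gives in the same way $\Delta(\mathcal A\otimes\mathcal B,\mathcal B\otimes\mathcal B)\le2\epsilon$.
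\end{proof}

Let $H^\nu$ be the space of restrictions to $[0,1]^d$ of the functions $\varphi$ with $\int|\cF\varphi|^2\prod_l(1+|t_l|)^{2\nu}<\infty$, with the quotient norm. It is the Hilbert tensor product of $d$ copies of the Sobolev space $H^\nu(0,1)$. The dual norm satisfies $\nm\eta^2\asymp\int|\cF\eta|^2\prod_l(1+|t_l|)^{-2\nu}$.

Take an orthonormal wavelet basis of $L_2[0,1]$ as in \cite{CDV}, with regularity and number of vanishing moments larger than $1$, $\nu$ and all the $\beta_l$. Give index $0$ to the coarse scaling functions. There are then of order $2^i$ functions of index $i$, with supports of length $O(2^{-i})$ and bounded overlap. We use the following standard facts about the projection $\mathsf P_i$ on their span \citep[Chapter~3]{Co}. It is bounded on $L_\infty$ uniformly in $i$, and for $\beta\in\{\beta_1,\dots,\beta_d\}$,
$$\|\mathsf P_i\varphi\|_\infty\le C2^{-i\beta}\|\varphi\|_{C^\beta},\qquad\|(\mathsf P_i\varphi)'\|_\infty\le C2^i\|\mathsf P_i\varphi\|_\infty,\qquad\np\varphi^2\asymp\sum_i2^{2\nu i}\|\mathsf P_i\varphi\|_2^2 .$$
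The $\psi_{ja}$, $j\in\N^d$, are the tensor products of these wavelets, and $\eta_j=(\mathsf P_{j_1}\otimes\dots\otimes\mathsf P_{j_d})\eta$. Thus $\|\eta\|^2_{H^{\pm\nu}}\asymp\sum_j2^{\pm2\nu|j|}\|\eta_j\|_2^2$.

\begin{lemma}\label{L:spaces}
\begin{itemize}
\item[(i)] If $\eta\in\Hd(\vec\beta,1)$, then $\|\eta_j\|_\infty\le C\min(\|\eta\|_\infty,2^{-\bb|j|})$. Moreover $\|\eta\|_{(b)}\le C$ if $0<b<\min(\bb,1)$, and $\np\eta\le C$ if $\nu<\bb$.
\item[(ii)] If $h$ is defined on $[0,1]^k$ and $\Phi$ is of class $C^k$ on an interval containing its range, then $\|\Phi\circ h\|_{(\gamma)}\le C\max_{i\le k}\|\Phi^{(i)}\|_\infty(1+\|h\|_{(\gamma)})^k$.
\item[(iii)] If $\nu>1/2$, then $\|\varphi\eta\|_{H^{\pm\nu}}\le C\np\varphi\|\eta\|_{H^{\pm\nu}}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use smoothness in a variable that maximizes $\beta_lj_l$, and boundedness of the projections in the others. The first claim follows because $\max_l\beta_lj_l\ge\bb|j|$. The bound on derivatives gives $\|\eta_j\|_{(b)}\le C2^{b|j|}\|\eta_j\|_\infty$, and both remaining claims follow by summing over $j$.

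(ii) Fix a rectangle with sides $t_l$, $l\in S$. Let $\tilde h$ be the multilinear function on $[0,1]^S$ that interpolates the values of $h$ at its vertices. For $S'\subset S$, the derivative $\partial_{S'}\tilde h$ is a convex combination of mixed increments of $h$. It is thus bounded by $\|h\|_{(\gamma)}\prod_{l\in S'}t_l^\gamma$. The increment of $\Phi\circ h$ over the rectangle equals $\int\partial_S(\Phi\circ\tilde h)$, and the chain rule concludes.

(iii) The weight $\varpi(t)=\prod_l(1+|t_l|)^{-2\nu}$ satisfies $\varpi*\varpi\le C\varpi$, as one checks in each variable. The Cauchy--Schwarz inequality for the convolution of Fourier transforms gives the bound in $H^\nu$. The bound in $H^{-\nu}$ follows by duality.
\end{proof}

\begin{lemma}\label{L:smooth}
Let the errors be regular of order $\nu$.
\begin{itemize}
\item[(i)] Let $b>0$ and $\gamma=b+\nu_0<1$. Let $I$ be an interval with centre $w_I$, such that $|I|\le1$ and $\mathrm{dist}(I,\{0,1\})\ge|I|$. Then $G_l\asymp G_l(w_I)$ on $I$. If $p$ has $C^b$ norm at most one on $[0,1]$ and $w,w+t\in I$, then
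$$|g_l*p(w)|\le CG_l(w_I),\qquad|g_l*p(w+t)-g_l*p(w)|\le CG_l(w_I)(|t|/|I|)^\gamma .$$
\item[(ii)] For $\eta\in L_2([0,1]^d)$, $\int(g*\eta)^2/G\le C\nm\eta^2$. For centred normal errors this holds with every $\nu>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $G_l$ is continuous and positive, and by (G3) its logarithm is Lipschitz outside $[-1,2]$. This gives $G_l\asymp G_l(w_I)$ and the first inequality. If $I$ lies outside $[0,1]$, then (G2) and (G3) give $|(g_l*p)'(w)|\le\int_0^1|g_l'(w-x)|dx\le CG_l(w_I)/|I|$, which suffices. If $I\subset(0,1)$, take $t>0$ and write the increment as
$$\int_0^1\big(g_l(w+t-x)-g_l(w-x)\big)\big(p(x)-p(w)\big)dx+p(w)\big(G_l(w+t)-G_l(w)\big).$$
Splitting at $|w-x|=2t$, we bound the integral by $Ct^{b+\nu_0}+Ct\int_{2t}^\infty x^{\gamma-2}dx\le Ct^\gamma$. The other term is at most $Ct/|I|$, since $G_l'(w)=g_l(w)-g_l(w-1)$. In this case $G_l(w_I)\ge c$, and the claim follows.

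(ii) Norms of tensor products of Hilbert space operators multiply, so we may take $d=1$. On $[-1,2]$ we have $G\ge c$, and Plancherel's identity and (G1) apply. Elsewhere, (G3) gives
$$|g*\eta(w)|\le\nm\eta\np{g(w-\cdot)}\le C\nm\eta\,G(w),$$
and $\int G=1$. For normal errors, $\np{g(w-\cdot)}\le\Omega(w)G(w)$ for all $w$, and $\int\Omega^2G<\infty$.
\end{proof}

Finally we define the bumps. Fix an integer $r>\nu$. Let $\chi$ be the $r$th derivative of a nonzero smooth function with compact support in $(0,1)$, scaled so that $|\chi|\le1$. For a real $N_*\ge1$, cut the $l$th side of the cube into $\lceil N_*^{\bb/\beta_l}\rceil$ equal intervals. This gives $N$ cells, with $N\asymp N_*$ and $N/N_*\to1$ as $N_*\to\infty$. Let $\chi_i$ be $\chi^{\otimes d}$ transported to the $i$th cell, and let $\chi_z=\sum_iz_i\chi_i$ for $z\in\R^N$.

\begin{lemma}\label{L:bumps}
There is $c_0>0$ such that $c_0N^{-\bb}\chi_z\in\Hd(\vec\beta,1/2)$ for all $z\in[-1,1]^N$, and
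$$\nm{\chi_z}^2\le CN^{-1-2\nu}\sum_iz_i^2 .$$
If the errors are regular of order $\nu\le1/2$, then also
$$\|g*\chi_i\|_2^2\ge cN^{-1-2\nu},\qquad\sum_i|g*\chi_i|\le CN^{-\nu}G .$$
\end{lemma}

\begin{proof}
The H\"older bound follows by scaling, since the supports are disjoint. The three inequalities tensorize, so let $d=1$.

The squared $L_2$ norm of $\chi_z$ is a constant times $N^{-1}\sum_iz_i^2$. That of its compactly supported $r$th primitive is a constant times $N^{-1-2r}\sum_iz_i^2$. H\"older's inequality in the Fourier domain gives the first inequality. The second follows from (G1), Plancherel's identity and a change of scale.

For the third, the cells within distance $1/N$ of $w$ contribute at most $\int_{|t|\le2/N}g\le CN^{-\nu}$, and such cells exist only if $w\in[-1,2]$, where $G\ge c$. Since $\int\chi=0$, the other cells contribute at most
$$\frac1N\int_0^1|g'(w-x)|\,\mathbf 1_{\{|w-x|\ge1/N\}}\,dx\le CN^{-\nu}G(w),$$
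by (G2) and (G3).
\end{proof}

\end{document}
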